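\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Second order relative spectra of multiplication operators and hyperbolic Voronoi diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the second order spectra, relative to $N$ consecutive Fourier modes, of the operator of multiplication by a real function of bounded variation. If no two jumps of the function have the same initial and final values, these sets converge to the union of the spectrum and a net of arcs of circles and lines orthogonal to the real axis. The net is a hyperbolic Voronoi diagram determined by the jumps. It attracts a number of points of order $\log N$, with an explicit density. For generic piecewise H\"older functions with finitely many such jumps, we determine the set of non-real limit points, which may have interior points.
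\end{abstract}

{\small \textbf{Keywords:} second order relative spectra, projection methods, Toeplitz matrices, Fisher--Hartwig symbols, Voronoi diagrams}

\medskip

{\small \textbf{2020 Mathematics Subject Classification:} 47B35, 47A75, 65J10}

\tableofcontents

\section{Introduction}

Let $A$ be a bounded self-adjoint operator on a Hilbert space, and let $P$ be the orthogonal projection onto a finite dimensional subspace $\cL$. The second order spectrum $\spec_2(A,\cL)$, introduced by Davies \cite{Dav}, consists of those $z\in\C$ for which $P(A-zI)^2:\cL\to\cL$ is not invertible. Every such $z$ satisfies
\begin{equation}\label{encl}
\spec(A)\cap[\re z-|\im z|,\ \re z+|\im z|]\ne\varnothing
\end{equation}
(see \cite{Sh00} and \cite[Theorem 2.5]{LS}). Consequently, as $\cL$ increases, all \emph{real} limit points of second order spectra belong to $\spec(A)$. Much less is known about the non-real ones.

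Levitin and Shargorodsky \cite[Section 3]{LS} computed $\spec_2(A,\cL_N)$ for the operator of multiplication by a function $a$ with two jumps, taking $N$-dimensional spaces $\cL_N$ of trigonometric polynomials. Most of the points gathered around the spectrum. A few stayed away from it and appeared to lie on a circle, and their number showed no visible growth with $N$. No explanation was offered. We ask which circle this is, how many points it attracts, and what takes its place for other functions $a$.

The answer is best stated in terms of the hyperbolic geometry of the upper half-plane. Each jump of $a$ defines an oriented geodesic, which runs from the value of $a$ before the jump to the value after it. Suppose for simplicity that there are finitely many jumps, that $d$ of them are downward, and that the oriented geodesics are distinct. If $a$ has bounded variation, then \emph{the limit of the second order spectra in the upper half-plane is the Voronoi diagram of order $d$ of these geodesics, taken with respect to signed distance} (Theorem \ref{limit}). The positions of the jumps and the continuous part of $a$ play no role. The number of points near a compact piece of an edge grows like an explicit multiple of $\log N$ (Theorem \ref{density}). Both theorems allow infinitely many jumps.

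In the example of \cite{LS} the diagram and its reflection form exactly one circle. For a monotone function the diagram is the medial axis of the hyperbolic convex hull of $\spec(A)$. Bounded variation cannot be replaced by piecewise H\"older continuity with any exponent $\alpha<1$. Theorem \ref{holder} finds the non-real limit points of a generic function in such a class, with the jumps kept fixed.

The closest earlier result is due to Boulton \cite[Section 4]{Bou}, who showed that the limit set is the unit circle if $a$ is a step function with the two values $\pm1$. In that case $A^2=I$, the second order spectra lie on the circle for every $N$, and the problem reduces to one about eigenvalues of Hermitian Toeplitz matrices. There is no such reduction for the example of \cite{LS}. Boulton also proved that isolated eigenvalues of finite multiplicity of a bounded operator are always approximated. The same is not true of the essential spectrum \cite{Sh13}. For the standard projection method, logarithmic laws for eigenvalues produced by jumps go back to \cite{LW} and \cite{Bas86}.

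The mechanism behind our results is the competition between different Fisher--Hartwig representations of a symbol. It was discovered by Basor and Tracy \cite{BT}, and the corresponding asymptotic formulae were proved in \cite{Ehr} and \cite{DIK}. Deift, Its and Krasovsky \cite{DIK2} used it to explain another observation made in \cite{LS}, the near periodicity of spurious eigenvalues. In their language, our diagram is the set of $z$ for which $(a-z)^2$ has more than one minimal representation (cf.\ \cite[Lemma 1.12]{DIK}). The formulae of \cite{Ehr,DIK} require finitely many singularities and a sufficiently smooth regular factor, so we prove directly what is needed for symbols of bounded variation. The passage from determinants to zeros by potential theory is standard (see, e.g., \cite{Wid}), and the outcome is reminiscent of P\'olya's theorem on the zeros of successive derivatives of a meromorphic function \cite{Pol}.

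The results are stated in Section 2 and illustrated in Sections 3 and 4. Sections 5 and 6 contain the proofs. In Section 7 we treat finite rank perturbations, including the one considered in \cite{LS}.

\section{Main results}

Let $\T=\R/2\pi\Z$, let $a:\T\to\R$ be bounded, and let $A=aI$ act on $L_2(\T)$. Put
$$
\cL_N=\operatorname{span}\{e^{ikx}:\ -\lfloor N/2\rfloor\le k<N-\lfloor N/2\rfloor\}.
$$
We write $\hat f_k$ for the Fourier coefficients of $f$, and $T_N(f)=(\hat f_{j-k})_{j,k=0}^{N-1}$. Then $\spec_2(A,\cL_N)$ is the set of zeros of the monic polynomial
$$
p_N(z)=\det T_N\big((a-z)^2\big)
$$
of degree $2N$, and we count its points with their multiplicities as zeros. It is symmetric about $\R$, so we mostly work in the open upper half-plane $\C_+$. As usual, $\limsup$ (respectively $\liminf$) of a sequence of sets consists of the points all of whose neighbourhoods meet infinitely many (respectively all but finitely many) of the sets.

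Suppose that $a$ belongs to the class $BV$ of functions of bounded variation. Let $x_j\in\T$, $j\in J$, be the points at which the one-sided limits $a_j^\pm=a(x_j\pm0)$ differ, and let $S_0=\{j:a_j^+<a_j^-\}$ be the set of downward jumps. Denote by $I_j$ the open arc of $\R\cup\{\infty\}$ which runs from $a_j^-$ to $a_j^+$ in the positive direction. It contains $\infty$ exactly when $j\in S_0$. The harmonic measure of $I_j$ at $z\in\C_+$ is
\begin{equation}\label{omega}
\omega_j(z)=\frac1\pi\arg m_j(z)+\mathbf 1_{S_0}(j),\qquad
m_j(z)=\frac{a_j^+-z}{a_j^--z},
\end{equation}
where $\arg$ takes values in $(-\pi,\pi)$. A direct calculation gives
\begin{equation}\label{cot}
\cot\pi\omega_j(z)=\frac{|z|^2-(a_j^++a_j^-)\re z+a_j^+a_j^-}{(a_j^+-a_j^-)\im z}\,.
\end{equation}
This is the hyperbolic sine of the signed hyperbolic distance from $z$ to the geodesic with ends $a_j^\pm$, the sign being negative on the side of $I_j$.

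\begin{definition}
A set $S\subset J$ is \emph{admissible} if $S\setminus S_0$ and $S_0\setminus S$ are finite and have the same number of elements. Its \emph{cell} is
$$
C_S=\{z\in\C_+:\ \omega_j(z)>\omega_k(z)\ \text{ for all } j\in S,\ k\in J\setminus S\}.
$$
The \emph{net} $\Gamma$ of $a$ is the complement in $\C_+$ of the union of all cells. We denote its reflection in $\R$ by $\Gamma^*$. The net is \emph{thin} if it has no interior points.
\end{definition}

If $J$ is finite and $d=\#S_0$, then $\Gamma$ is the set where the $d$th and the $(d+1)$th largest of the numbers $\omega_j(z)$ coincide; it is empty if $d=0$ or $d=\#J$. This is the Voronoi diagram mentioned above. We show in Lemma \ref{geom} that the cells are hyperbolically convex, that a thin net is a locally finite union of geodesic arcs, and that \emph{the net is thin whenever the ordered pairs $(a_j^-,a_j^+)$ are distinct}.

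\begin{theorem}\label{limit}
Let $a\in BV$ be real. Then
$$
\limsup_{N\to\infty}\spec_2(A,\cL_N)\subset\spec(A)\cup\Gamma\cup\Gamma^* .
$$
If $\Gamma$ is thin, then $\spec_2(A,\cL_N)$ converges to $\spec(A)\cup\Gamma\cup\Gamma^*$ in the Hausdorff metric.
\end{theorem}

\begin{theorem}\label{density}
Let $a\in BV$ be real and let $\Gamma$ be thin. There is a measure $\sigma$ on $\C_+$, with no atoms and with support $\Gamma$, such that
$$
\lim_{N\to\infty}\frac1{\log N}\sum_{z\in\spec_2(A,\cL_N)}\phi(z)=\int\phi\,d\sigma
$$
for every continuous $\phi$ with compact support in $\C_+$. On an edge separating the cells $C_S$ and $C_{S'}$,
\begin{equation}\label{sigma}
d\sigma=\frac1{\pi^2}\,\big|\,d\log|R|\,\big|,\qquad
R=\prod_{j\in S\setminus S'}m_j\Big/\prod_{j\in S'\setminus S}m_j .
\end{equation}
\end{theorem}

We say that two jumps \emph{overlap} if the open intervals between their one-sided limits intersect.

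\begin{corollary}\label{crit}
Let $a\in BV$ be real. If no upward jump overlaps a downward one, then $\spec_2(A,\cL_N)$ converges to $\spec(A)$. If $\Gamma$ is thin, this condition is also necessary.
\end{corollary}

We now turn to rougher functions. Fix a non-empty finite set of points $x_j$, and real numbers $a_j^-\ne a_j^+$. These data determine the cells and the net. Consider the real functions with $a(x_j\pm0)=a_j^\pm$ which are smooth on each closed arc between consecutive points $x_j$. For $0<\alpha<1$, let $\mathcal X_\alpha$ be the closure of this set with respect to the $C^\alpha$ norms on those arcs. It is a complete metric space. For $z\in C_S$ put
\begin{equation}\label{pm}
\omega^-(z)=\sup_{k\notin S}\omega_k(z),\qquad \omega^+(z)=\inf_{j\in S}\omega_j(z),
\end{equation}
with $\sup\varnothing=0$ and $\inf\varnothing=1$, and let
$$
\Gamma_\alpha=\Gamma\cup\Big\{z\in\C_+\setminus\Gamma:\ \omega^-(z)\ge\frac{1+\alpha}2\ \text{ or }\ \omega^+(z)\le\frac{1-\alpha}2\Big\}.
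$$
These sets decrease to $\Gamma$ as $\alpha\nearrow1$.

\begin{theorem}\label{holder}
Let $0<\alpha<1$, and suppose that the prescribed finite set of jumps has a thin net. Then
$$
\C_+\cap\limsup_{N\to\infty}\spec_2(A,\cL_N)\subset\Gamma_\alpha
$$
for every $a\in\mathcal X_\alpha$. For all $a$ in a dense $G_\delta$ subset of $\mathcal X_\alpha$ this inclusion is an equality, while $\C_+\cap\liminf_{N\to\infty}\spec_2(A,\cL_N)\subset\Gamma$.
\end{theorem}

For a single jump, $\Gamma$ is empty, and $\Gamma_\alpha$ is the circular segment from whose points the interval between $a_1^-$ and $a_1^+$ subtends an angle of at least $\pi(1+\alpha)/2$. So a function of bounded variation with one jump produces no non-real limit points, whereas a generic element of $\mathcal X_\alpha$ produces a two-dimensional set of them.

\section{Example I: two jumps}

The function considered in \cite{LS} is
$$
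a(x)=\begin{cases}-\frac32+\frac12\cos\sqrt5\,x,& -\pi\le x<0,\\[2pt] 2+\cos\sqrt2\,x,&0\le x<\pi,\end{cases}
$$
and $\spec(A)=[-2,-1]\cup[1,3]$. It jumps from $-1$ up to $3$ at $x_1=0$, and from $q=2+\cos\sqrt2\,\pi$ down to $p=-\frac32+\frac12\cos\sqrt5\,\pi$ at $x_2=\pi$. The admissible sets are $\{1\}$ and $\{2\}$, so $\Gamma=\{\omega_1=\omega_2\}$. By \eqref{cot}, this is the upper half of the circle
$$
\frac{|z|^2-2\re z-3}{4}+\frac{|z|^2-(p+q)\re z+pq}{q-p}=0 .
$$
Its centre is approximately $0.593$ and its radius is approximately $1.657$. It meets the real axis at $t_1\approx-1.064$ and $t_2\approx2.250$, both of which lie inside the spectrum. By Theorem \ref{limit}, the second order spectra converge to the union of this circle and $[-2,-1]\cup[1,3]$.

The function
$$
R(z)=\frac{m_1(z)}{m_2(z)}=\frac{(z-3)(z-q)}{(z+1)(z-p)}
$$
is real on both the circle and the real axis. Its two critical points are therefore $t_1$ and $t_2$, and $|R|$ is monotone along $\Gamma$. Hence
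$$
\sigma(\Gamma)=\pi^{-2}\log|R(t_1)/R(t_2)|\approx1.14 .
$$
Thus the number of points near the circle does tend to infinity. However, between $N=101$ and $N=501$, the range used in \cite[Figure 4]{LS}, the quantity $\sigma(\Gamma)\log N$ increases by less than $2$.

\section{Example II: monotone functions and step functions}

Let $a$ be bounded, non-decreasing and non-constant on $(-\pi,\pi)$. Every compact subset of $\R$ with at least two points is the spectrum of such an operator $A$. The only downward jump is at $\pi$, and the arcs $I_j$ are the components of $(\R\cup\{\infty\})\setminus\spec(A)$. The net is thin, and the admissible sets are the singletons. So $\Gamma$ consists of the points at which the largest of the harmonic measures of the gaps is attained at least twice.

The hyperbolic convex hull of $\spec(A)$ is what remains of $\C_+$ after the half-planes $\{\omega_j>1/2\}$ are removed. If the spectrum has at least three points, it follows from \eqref{cot} that $\Gamma$ is the \emph{medial axis} of this hull, i.e.\ the set of its points which have more than one nearest side. In particular, for monotone functions the limit depends on the spectrum alone.

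For instance, let $a$ take the values $-1,0,1$ on three consecutive arcs of arbitrary lengths. Then $\Gamma$ consists of the three geodesic rays which join $i/\sqrt3$ to $-1$, $0$ and $1$.

Without monotonicity the spectrum does not determine the limit. If $a$ takes the values $-1,0,1,0$ on four consecutive arcs, the harmonic measures are $\omega_1,\omega_2,1-\omega_2,1-\omega_1$, and $d=2$. The two middle ones coincide when $\omega_1=1/2$ or $\omega_2=1/2$. So $\Gamma$ consists of the semicircles on $[-1,0]$ and $[0,1]$. Likewise, a step function with the two values $\pm1$ has the upper unit semicircle as its net. This net is thin even if jumps are repeated, and we recover the result of \cite{Bou}.

\section{Auxiliary results on Toeplitz matrices}

The matrices $T_N((a-z)^2)$ need not have uniformly bounded inverses for $z\in\C_+\setminus\Gamma$. We shall see that they do after conjugation by a weight which behaves in opposite ways at the two ends of the matrix. Weighted spaces were applied to Fisher--Hartwig symbols in \cite{ES,Ehr}. The other ingredients of Lemma \ref{stab} are also classical: multiplier estimates of Stechkin and Hirschman type, Silbermann's lifting theorem, the Gohberg--Krupnik localisation and Coburn's argument (see \cite{BS}).

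For $|\mu|<1/2$ and $k\in\Z$ put
$$
w_N(k)=\frac{|k+\frac12|}{|N-\frac12-k|},\qquad v(k)=|k+\tfrac12|,\qquad
\|f\|_\mu=\sup_N\big\|w_N^\mu L(f)w_N^{-\mu}\big\|,
$$
where $L(f)=(\hat f_{j-k})$ acts on $\ell^2(\Z)$ and the weights are regarded as diagonal matrices. This norm is submultiplicative. It dominates $\|f\|_\infty$, since $w_N(k)\to1$ as $k\to\infty$. Also $\|f\|_{-\mu}=\|f\|_\mu$, since $w_N(N-1-k)=1/w_N(k)$.

The weight $|t|^{2\mu}|1-t|^{-2\mu}$ belongs to the Muckenhoupt class $A_2(\R)$. By scaling, the sequences $w_N^{2\mu}$ satisfy the discrete $A_2$ condition uniformly in $N$. The discrete Hilbert transform is therefore uniformly bounded in the corresponding weighted spaces \cite{HMW}. If $f$ is the indicator function of an arc, $L(f)$ is a combination, with bounded coefficients, of $I$ and two conjugates of that transform by diagonal unitary matrices. Integrating over arcs, we get $\|f\|_\mu\le C(\|f\|_\infty+\Var f)$ for $f\in BV$. The three lines theorem, applied between the exponents $0$ and $\mu/r$, improves this to
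\begin{equation}\label{interp}
\|f\|_\mu\le C_{\mu,r}\,\|f\|_\infty^{1-r}\big(\|f\|_\infty+\Var f\big)^r,\qquad 2|\mu|<r\le1 .
\end{equation}

Let $\cP_\mu$ be the closure of $BV$ in the norm $\|\cdot\|_\mu$. It is a Banach algebra, and its elements have one-sided limits everywhere. We need two consequences of \eqref{interp}.

\smallskip
(P1) \emph{If $2|\mu|<\alpha<1$, every $g\in C^\alpha(\T)$ is a limit of trigonometric polynomials in $\|\cdot\|_\mu$. In particular, $\cP_\mu$ contains all piecewise $C^\alpha$ functions.} Indeed, by Jackson's theorem $g=\sum g_n$, where $g_n$ has degree at most $2^n$ and $\|g_n\|_\infty\le C2^{-n\alpha}$. Bernstein's inequality and \eqref{interp} give $\|g_n\|_\mu\le C2^{-n(\alpha-r)}$, and we may take $r<\alpha$.

\smallskip
(P2) \emph{Let $\psi_\delta$ be the trapezoidal function equal to $1$ for $|x-x_0|\le\delta$ and to $0$ for $|x-x_0|\ge2\delta$. If $f\in\cP_\mu$ and $f(x_0\pm0)=0$, then $\|\psi_\delta f\|_\mu\to0$ as $\delta\to0$.} For $f\in BV$ this follows from \eqref{interp} with $r<1$. In general, approximate $f$ by functions from $BV$. These can be made to vanish at $x_0\pm0$ by subtracting small functions which are linear on $\T\setminus\{x_0\}$. It remains to note that $\|\psi_\delta\|_\mu$ is bounded.

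\smallskip
Let $T(f)=(\hat f_{j-k})_{j,k\ge0}$, and write
$$
T_N^\mu(f)=w_N^\mu T_N(f)w_N^{-\mu},\qquad T^\mu(f)=v^\mu T(f)v^{-\mu}.
$$
If $W_N$ reverses the order of the coordinates in $\C^N$, then
\begin{equation}\label{flip}
W_NT_N^\mu(f)W_N=T_N^\mu(f)^{\top}.
\end{equation}
A sequence of matrices is \emph{stable} if they are invertible for large $N$, with uniformly bounded inverses. Stability survives uniformly small perturbations. We put
$$
\beta_h(x)=\frac{h(x+0)-h(x-0)}{2\pi i},
$$
and define $s(x)=i(\pi-x)$ for $0<x<2\pi$, so that $\beta_s(0)=1$.

\begin{lemma}\label{stab}
Let $|\mu|<1/2$ and $h\in\cP_\mu$, and suppose that
\begin{equation}\label{strip}
|\re\beta_h(x)-\mu|<1/2\qquad\text{for all }x\in\T .
\end{equation}
Then the sequence $T_N^\mu(e^h)$ is stable, and it converges strongly to $T^\mu(e^h)$, which is invertible on $\ell^2(\Z_+)$.
\end{lemma}

\begin{proof}
\emph{Step 1: one pure jump.} Let $\varphi_\beta=e^{\beta s}$, where $\beta\ne0$ and $|\re\beta-\mu|<1/2$. Then $|\re\beta|<1$, and $T_N(\varphi_\beta)$ is the Cauchy matrix with entries $\sin(\pi\beta)/(\pi(j-k+\beta))$. Its inverse is well known. Let $D_\beta$ be the diagonal matrix with entries
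$$
d_k(\beta)=\prod_{m=1}^{k}\Big(1+\frac\beta m\Big)\prod_{m=1}^{N-1-k}\Big(1-\frac\beta m\Big),\qquad 0\le k<N .
$$
The function
$$
\prod_{k=0}^{N-1}\frac{y-k-\beta}{y-k}=1-\beta\sum_{k=0}^{N-1}\frac{d_k(-\beta)}{y-k}
$$
vanishes at $y=l+\beta$, $0\le l<N$, and has derivative $1/(\beta d_l(\beta))$ there. Taking divided differences between these points gives
$$
T_N(\varphi_\beta)\,D_{-\beta}\,T_N(\varphi_{-\beta})\,D_\beta=\Big(\frac{\sin\pi\beta}{\pi\beta}\Big)^2I .
$$
The numbers $|d_k(\pm\beta)|$ are comparable to $w_N(k)^{\pm\re\beta}$, uniformly in $k$ and $N$. Hence
$$
\|T_N^\mu(\varphi_\beta)^{-1}\|\le C\|\varphi_{-\beta}\|_{\mu-\re\beta}<\infty .
$$
So $T_N^\mu(\varphi_\beta)$ is stable. The same holds for $\beta=0$ and for translates of $\varphi_\beta$.

\emph{Step 2: the sequence algebra.} Let $\Pi_N$ be the projection of $\ell^2(\Z_+)$ onto the first $N$ coordinates. Let $\mathfrak F$ be the $C^*$-algebra of bounded sequences $(G_N)$ of $N\times N$ matrices such that $G_N$, $W_NG_NW_N$ and their adjoints converge strongly. The sequences
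$$
\Pi_NK_1\Pi_N+W_N\Pi_NK_2\Pi_NW_N+Z_N,\qquad K_1,K_2\text{ compact},\quad\|Z_N\|\to0,
$$
form a closed two-sided ideal $\mathfrak J$. Silbermann's theorem (\cite{Sil}, \cite[Chapter 7]{BS}) says that $(G_N)\in\mathfrak F$ is stable if and only if it is invertible modulo $\mathfrak J$ and the strong limits of $G_N$ and $W_NG_NW_N$ are invertible.

Let $f\in BV$, so that $\hat f_n=O(1/|n|)$. The matrices $T_N^\mu(f)$ converge to $T^\mu(f)$ entrywise. In a fixed column, the $j$th entry is $O((j+1)^{\mu-1})$ for $j\le N/2$, and $O(N^{2\mu-1}(N-j)^{-\mu})$ for $j>N/2$. The squares of the latter entries add up to $O(N^{2\mu-1})$. So the columns converge in $\ell^2$, and the same estimate with $-\mu$ applies to the rows. By \eqref{flip} and density, $(T_N^\mu(f))\in\mathfrak F$ for all $f\in\cP_\mu$, and the two strong limits are $T^\mu(f)$ and its transpose.

Denote the coset of $(T_N^\mu(f))$ modulo $\mathfrak J$ by $[f]$. The matrix
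$$
T_N^\mu(e^{\pm ix}f)-T_N^\mu(e^{\pm ix})T_N^\mu(f)
$$
is supported in its first or last row. It is thus unchanged by left multiplication by $\Pi_1$ or $W_N\Pi_1W_N$, and the sequence belongs to $\mathfrak J$. The same holds for the opposite order of the factors, with columns in place of rows. By iteration and (P1),
\begin{equation}\label{central}
[gf]=[g][f]=[f][g]\qquad\text{for Lipschitz }g\text{ and }f\in\cP_\mu .
\end{equation}

\emph{Step 3: localisation.} Let $f=e^h$ and $x_0\in\T$. With $\beta=\beta_h(x_0)$ and a suitable $c\ne0$, the function $\varphi=c\,\varphi_\beta(\cdot-x_0)$ has the same one-sided limits at $x_0$ as $f$. By Step 1, $[\varphi]$ is invertible. By (P2), so is $[\varphi+\psi_\delta(f-\varphi)]$ for small $\delta$. We obtain a finite cover of $\T$ by open arcs $O_i$, and functions $f_i$ with $f_i=f$ on $O_i$ and $[f_i]$ invertible. Let $(g_i)$ be a Lipschitz partition of unity subordinate to this cover. By \eqref{central},
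$$
\sum_i[f_i]^{-1}[g_i][f]=\sum_i[f_i]^{-1}[g_if_i]=\sum_i[g_i]=[1].
$$
A right inverse is constructed in the same way. So $[f]$ is invertible.

\emph{Step 4: the limit operator.} Strong limits of elements of $\mathfrak J$ are compact, so $T^\mu(f)$ is Fredholm. The functions $th$, $0\le t\le1$, also satisfy \eqref{strip}, and hence its index is zero. Let $\ell^2_\mu=\{u:v^\mu u\in\ell^2(\Z)\}$. Letting $N\to\infty$ in the definition of $\|\cdot\|_\mu$, we see that convolution with $\hat f$ is bounded on $\ell^2_{\pm\mu}$. It is invertible there, because $1/f\in\cP_\mu$.

Suppose $T^\mu(f)$ is not invertible. Then both it and its transpose have non-trivial kernels. The first gives a non-zero $u\in\ell^2_\mu$ supported in $k\ge0$, with $\hat f*u$ supported in $k<0$. The second gives a non-zero $u'\in\ell^2_{-\mu}$ supported in $k\le0$, with $\hat f*u'$ supported in $k>0$. The identity
$$
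(\hat f*u)*u'=u*(\hat f*u')
$$
extends by continuity from finitely supported sequences. Its two sides have disjoint supports, so both vanish. The right-hand side is a product of two non-zero formal power series, which is a contradiction. Silbermann's theorem completes the proof.
\end{proof}

\begin{lemma}\label{det}
Let $h\in BV$ be complex valued.

\textup{(a)} For $N\ge2$, $\ \log|\det T_N(e^h)|\le N\re\hat h_0+C\log N$, where $C$ depends only on an upper bound for $\|h\|_\infty+\Var h$.

\textup{(b)} If \eqref{strip} holds for some $|\mu|<1/2$, then
$$
\log|\det T_N(e^h)|=N\re\hat h_0-\Big(\re\sum_x\beta_h(x)^2+o(1)\Big)\log N .
$$
\end{lemma}

\begin{proof}
We begin with real $h$ and $g$. Put
$$
\Phi_N(h)=\log\det T_N(e^h)-N\hat h_0,\qquad q_N(g)=\sum_k\min(|k|,N)\,|\hat g_k|^2 .
$$
Let $\Pi$ be the orthogonal projection of $L_2(e^hdx)$ onto $\cL_N$. The matrix of $\Pi g\Pi$ is $T_N(e^h)^{-1}T_N(ge^h)$, and therefore
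$$
\frac{d^2}{dt^2}\Phi_N(h+tg)\Big|_{t=0}=\tr\Pi g^2\Pi-\tr(\Pi g\Pi)^2=\|(I-\Pi)g\Pi\|_{\rm HS}^2 .
$$
This is the squared Hilbert--Schmidt norm of multiplication by $g$, regarded as a map from $\cL_N$ to $L_2/\cL_N$. It equals $q_N(g)$ when $h=0$. By comparison of norms, it is at most $e^{2\|h\|_\infty}q_N(g)$ in general. Both $\Phi_N$ and its differential vanish at $0$. By the Cauchy--Schwarz inequality for the second differential, the derivative of $\Phi_N$ at $h$ in the direction $g$ is at most $e^{2\|h\|_\infty}(q_N(h)q_N(g))^{1/2}$ in modulus. Hence, for real $h,h'$ with $\|h\|_\infty,\|h'\|_\infty\le r$,
\begin{equation}\label{lip}
|\Phi_N(h)-\Phi_N(h')|\le e^{2r}\max\{q_N(h),q_N(h')\}^{1/2}\,q_N(h-h')^{1/2}.
\end{equation}
Since $q_N(h)\le C(\Var h)^2\log N$, the choice $h'=0$ proves (a) for real $h$. Heine's formula
$$
\det T_N(f)=\frac1{N!}\int_{\T^N}\prod_{j<k}|e^{it_j}-e^{it_k}|^2\prod_jf(t_j)\frac{dt_j}{2\pi}
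$$
gives $|\det T_N(e^h)|\le\det T_N(e^{\re h})$, and (a) follows in general.

Let $h$ be real again, with jumps at $x_1,x_2,\dots$. The numbers $\beta_j=\beta_h(x_j)$ are purely imaginary. The functions $h_n=\sum_{j\le n}\beta_js(\cdot-x_j)$ are real, and their suprema and variations are bounded uniformly in $n$. Basor's theorem on finitely many purely imaginary jump exponents (\cite{Bas78}; see also \cite[Theorem 1.1]{DIK}) gives, for fixed $n$,
$$
\Phi_N(h_n)=-\sum_{j\le n}\beta_j^2\,\log N+O(1).
$$
Wiener's theorem on the atoms of a measure, applied to $d(h-h_n)$, and summation by parts give
$$
\lim_{N\to\infty}\frac{q_N(h-h_n)}{\log N}=2\sum_{j>n}|\beta_j|^2 .
$$
Using \eqref{lip} and letting $n\to\infty$, we obtain (b) for real $h$.

For complex $h$ satisfying \eqref{strip}, put $h_\zeta=\re h+\zeta\im h$. Then $\re\beta_{h_\zeta}=\im\zeta\cdot\re\beta_h$, so Lemma \ref{stab} applies to $h_\zeta$ for every $\zeta$ in the segment $[0,i]$. By compactness, there is an open rectangle $\Omega\supset[0,i]$ on which $\det T_N(e^{h_\zeta})$ has no zeros for all large $N$. So $\Phi_N(h_\zeta)/\log N$ extends holomorphically from $\Omega\cap\R$ to $\Omega$. By (a), the real parts of these functions are uniformly bounded above. On $\Omega\cap\R$ the functions converge to $-\sum_x\beta_{h_\zeta}(x)^2$, which is a polynomial in $\zeta$. They therefore form a locally bounded family, and by Vitali's theorem they converge to that polynomial on $\Omega$. Take $\zeta=i$.
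\end{proof}

\section{Proofs of the main results}

We first describe the net. For an admissible $S$ put
$$
V_S=\sum_{j\in S\setminus S_0}\omega_j-\sum_{j\in S_0\setminus S}\omega_j,\qquad\text{and let}\quad V=\sup_SV_S .
$$
We use the notation \eqref{pm} for infinite $J$ as well.

\begin{lemma}\label{geom}
Let $a\in BV$ be real.

\textup{(a)} The function $V$ is locally the maximum of finitely many $V_S$. The cells are open, disjoint and hyperbolically convex. On $C_S$ we have $V=V_S$ and $\omega^-<\omega^+$.

\textup{(b)} If the pairs $(a_j^-,a_j^+)$ are distinct, then $\Gamma$ is thin.

\textup{(c)} If $\Gamma$ is thin, it is a locally finite union of geodesic arcs. The measure $\sigma=\pi^{-1}\Delta V$ then has no atoms, has support $\Gamma$, and satisfies \eqref{sigma}.
\end{lemma}

\begin{proof}
Let $\theta_j$ be the harmonic measure of the bounded interval between $a_j^-$ and $a_j^+$. It equals $\omega_j$ for $j\notin S_0$ and $1-\omega_j$ for $j\in S_0$, and $\theta_j(z)\le|a_j^+-a_j^-|/(\pi\im z)$. Let $E\subset\C_+$ be compact. Since $a$ is bounded, there is $\eta>0$ such that all $\theta_j\le1-\eta$ on $E$. Moreover, $\theta_j<\eta$ on $E$ for all $j$ outside a finite set $J_E$.

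Pair the elements $j$ of $S\setminus S_0$ with the elements $k$ of $S_0\setminus S$. Then $V_S=\sum(\theta_j+\theta_k-1)$. A pair with a member outside $J_E$ contributes a negative amount on $E$, and can be dropped. So at each point of $E$ the supremum is attained, and only by sets which differ from $S_0$ within $J_E$. We call such sets maximisers. Comparing $V_S$ with $V_{S'}$ shows that $z\in C_S$ if and only if $S$ is the only maximiser at $z$. Hence the cells are open and disjoint.

By \eqref{cot}, the inequality $\omega_j>\omega_k$ has the form $c_2|z|^2+c_1\re z+c_0>0$ with real coefficients. It defines a hyperbolic half-plane, $\C_+$ or the empty set, so the cells are convex. If $J$ is infinite, $\theta_j(z)\to0$. Hence the extrema in \eqref{pm} are attained whenever the index sets are non-empty, and $\omega^-<\omega^+$. This proves (a).

Let $z\in\Gamma\cap E$ and let $S$ be a maximiser at $z$. Then $\omega_j(z)\ge\omega_k(z)$ for all $j\in S$, $k\notin S$, with equality for at least one pair. Exchanging the members of such a pair gives another maximiser, so they belong to $J_E$. If $\omega_j\not\equiv\omega_k$, the set $\{\omega_j=\omega_k\}$ is a geodesic through $z$. This proves (b).

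Now let $\Gamma$ be thin. Suppose that $\omega_j\equiv\omega_k$ for every such pair at $z$. Then the functions $V_{S'}$ of all the maximisers at $z$ are identical, and a whole neighbourhood of $z$ lies in $\Gamma$. This is impossible. So $\Gamma$ is contained in a locally finite union of geodesics, and at each $z\in\Gamma$ there are maximisers with $V_S\not\equiv V_{S'}$. The function $V$ is not harmonic near $z$, since otherwise the minimum principle would give $V_S=V=V_{S'}$ there. Thus $\Delta V$ has support $\Gamma$. It has no atoms, because $V$ is continuous, and so $\Gamma$ has no isolated points.

If $z\in\Gamma$ lies on only one of these geodesics, then near $z$ its two sides lie in cells $C_S$ and $C_{S'}$. These are different, as $V$ is not harmonic. So $\Gamma$ coincides with the geodesic near $z$, and $V=\max(V_S,V_{S'})$. The density of $\Delta V$ with respect to arc length is the modulus of the normal derivative of $V_S-V_{S'}=\pi^{-1}\arg R+\text{const}$. The Cauchy--Riemann equations give \eqref{sigma}.
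\end{proof}

We now connect the cells with Section 5. Let $z\in\C_+$, and let $S\subset J$ differ from $S_0$ by a finite set. With the principal branch of the logarithm, put
$$
h_{S,z}=2\log(a-z)+\sum_j\big(\mathbf 1_{S_0}(j)-\mathbf 1_S(j)\big)\,s(\cdot-x_j).
$$
Since $e^{s(x)}=-e^{-ix}$,
\begin{equation}\label{exp}
e^{h_{S,z}}=c\,e^{i\kappa x}(a-z)^2,\qquad |c|=1,\quad \kappa=\#(S\setminus S_0)-\#(S_0\setminus S).
\end{equation}
By \eqref{omega}, the numbers $\beta_j=\beta_{h_{S,z}}(x_j)$ satisfy
\begin{equation}\label{beta}
\beta_j=\frac{\log m_j(z)}{\pi i}+\mathbf 1_{S_0}(j)-\mathbf 1_S(j),\qquad\re\beta_j=\omega_j(z)-\mathbf 1_S(j).
\end{equation}
Thus, for $0<\nu<1$, the function $h_{S,z}$ satisfies \eqref{strip} with $\mu=\nu-\frac12$ if and only if
\begin{equation}\label{level}
\omega_j(z)>\nu\ \text{ for }j\in S,\qquad\omega_j(z)<\nu\ \text{ for }j\notin S .
\end{equation}

\begin{proof}[Proof of Theorem \ref{density}]
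The functions
$$
U_N(z)=\frac1{\log N}\Big(\log|p_N(z)|-\frac N\pi\int_\T\log|a(x)-z|\,dx\Big)
$$
are subharmonic in $\C_+$. The measure $(2\pi)^{-1}\Delta U_N$ is the counting measure of $\spec_2(A,\cL_N)$ divided by $\log N$. By Lemma \ref{det}(a), the $U_N$ are locally uniformly bounded above.

Let $z\in C_S$. Then $\kappa=0$ in \eqref{exp}, and \eqref{level} holds for any $\nu\in(\omega^-(z),\omega^+(z))$. By Lemma \ref{det}(b) and \eqref{beta},
$$
\lim_{N\to\infty}U_N(z)=-\re\sum_j\beta_j^2=Y(z)+2V_S(z),\qquad Y=\frac1{\pi^2}\re\sum_j(\log m_j)^2 .
$$
Here we used that adding $j$ to $S$ increases $-\re\beta_j^2$ by $2\omega_j-1$; the constants cancel because $S$ is admissible. The series for $Y$ converges locally uniformly, so $Y$ is harmonic.

Since $\Gamma$ has zero area, $U_N\to Y+2V$ almost everywhere. A sequence of subharmonic functions which is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L_{1,\rm loc}$ \cite[Theorem 4.1.9]{Hor}. Applying this to all subsequences, we get $U_N\to Y+2V$ in $L_{1,\rm loc}(\C_+)$. Hence the positive measures $(2\pi)^{-1}\Delta U_N$ converge to $\pi^{-1}\Delta V$ as distributions, and therefore vaguely. It remains to use Lemma \ref{geom}(c).
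\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Let $z\in C_S$, choose $\nu\in(\omega^-(z),\omega^+(z))$, and put $\mu=\nu-\frac12$. By Lemma \ref{stab}, the sequence $T_N^\mu((a-z)^2)$ is stable. Since
$$
\|(a-z')^2-(a-z)^2\|_\mu=O(|z'-z|),
$$
some fixed neighbourhood of $z$ contains no zeros of $p_N$ for large $N$. Real limit points belong to $\spec(A)$ by \eqref{encl}. This proves the first assertion.

Let $\Gamma$ be thin. By Theorem \ref{density}, $\Gamma\cup\Gamma^*$ lies in the lower limit. Every $z\in\spec_2(A,\cL_N)$ solves $z^2-2z(Au,u)+\|Au\|^2=0$ for some unit vector $u$, so $|z|\le\|A\|$. Consider a weak limit point of the counting measures of $\spec_2(A,\cL_N)$ divided by $2N$. By Theorem \ref{density}, it is supported in $\R$. For real $t>\|A\|$, Lemma \ref{det}(b) gives
$$
\frac1{2N}\log p_N(t)\to\frac1{2\pi}\int_\T\log(t-a(x))\,dx .
$$
Expanding in powers of $1/t$, we see that the limit measure has the same moments as the distribution of the values of $a$. So the two measures coincide. Their support is $\spec(A)$, which therefore also lies in the lower limit. The upper and lower limits agree, and for uniformly bounded sets this means Hausdorff convergence.
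\end{proof}

\begin{proof}[Proof of Corollary \ref{crit}]
In the notation of the proof of Lemma \ref{geom}, $C_{S_0}$ is defined by the inequalities $\theta_j+\theta_k<1$, $j\in S_0$, $k\notin S_0$. It contains all points with large imaginary part. If no such pair of jumps overlaps, then $C_{S_0}=\C_+$ and $\Gamma=\varnothing$. If some pair does, then $\theta_j+\theta_k\to2$ at a common point of the two intervals. In this case $C_{S_0}\ne\C_+$, and $\Gamma\ne\varnothing$ because $\C_+$ is connected. Now apply Theorem \ref{limit}.
\end{proof}

For Theorem \ref{holder} we need to put a prescribed point into the second order spectrum by adding a small oscillating term to $a$.

\begin{lemma}\label{pert}
Let $a$ be real and piecewise smooth, with finitely many jumps $x_j$. Let $0<\alpha<1$ and $z\in\C_+\setminus\Gamma$, and suppose that $\omega^-(z)>(1+\alpha)/2$ or $\omega^+(z)<(1-\alpha)/2$. Then for all large $N$ there are real trigonometric polynomials $g_N$, vanishing at every $x_j$, such that
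$$
\det T_N\big((a+g_N-z)^2\big)=0,\qquad\text{and}\qquad\|g_N\|_{C^\alpha}\to0 .
$$
\end{lemma}

\begin{proof}
The change $x\mapsto-x$ transposes the Toeplitz matrices and replaces $\omega^\pm$ by $1-\omega^\mp$. So we may assume that $\omega^-(z)>(1+\alpha)/2$. Choose $\nu$ between these two numbers and different from every $\omega_j(z)$. Put $\mu=\nu-\frac12$, so that $\alpha<2\mu<1$. The set $S=\{j:\omega_j(z)>\nu\}$ has $\#S_0+\kappa$ elements with $\kappa\ge1$. By \eqref{exp} and \eqref{level}, Lemma \ref{stab} applies to $f=e^{i\kappa x}(a-z)^2$.

Let $M=N+\kappa$ and $G_M=T_M^\mu(f)$. Stability and strong convergence imply that, for each standard basis vector $\mathbf e_q$,
\begin{equation}\label{conv}
G_M^{-1}\mathbf e_q\to y_q:=T^\mu(f)^{-1}\mathbf e_q\quad\text{in }\ell^2(\Z_+).
\end{equation}
Since $\mu>0$, the sequence $v^{-\mu}y_q$ consists of the Fourier coefficients of a function $u_q$ in the Hardy space $H^2$, and $T(f)u_q$ is a non-zero multiple of $e^{iqx}$. Next, $T(f)(e^{iqx}u_0)$ is a polynomial in $e^{ix}$ of degree exactly $q$. As $T^\mu(f)$ is injective, the functions $u_q$, $0\le q<\kappa$, span the same space as the functions $e^{iqx}u_0$, $0\le q<\kappa$.

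Put $\chi=2e^{i\kappa x}(a-z)$. Since $\chi u_0^2$ is a non-zero integrable function, the functionals
$$
\psi\mapsto\int_\T\chi\psi u_0^2e^{inx}dx,\qquad0\le n\le2\kappa-2,
$$
are linearly independent on the trigonometric polynomials divisible by $\prod_j(e^{ix}-e^{ix_j})$. Choose such a polynomial $\psi$ on which only the functional with $n=\kappa-1$ is non-zero. Then the matrix
$$
H=\Big(\frac1{2\pi}\int_\T\chi\psi u_pu_q\,dx\Big)_{p,q=0}^{\kappa-1}
$$
is invertible. For $\delta\in\C$, $|\delta|\le1$, let
$$
g=2M^{-2\mu}\re\big(\delta e^{i(M-1)x}\psi\big),\qquad f_\delta=e^{i\kappa x}(a+g-z)^2 .
$$
Since $\|T_M^\mu(\phi)\|\le(2M)^{2\mu}\|\phi\|_\infty$ for every bounded $\phi$, we have, uniformly in $M$,
$$
T_M^\mu(f_\delta)=G_M+\delta E_M^++\bar\delta E_M^-+O(|\delta|^2),
$$
where the matrices
$$
E_M^+=M^{-2\mu}T_M^\mu\big(e^{i(M-1)x}\chi\psi\big),\qquad E_M^-=M^{-2\mu}T_M^\mu\big(e^{-i(M-1)x}\chi\bar\psi\big)
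$$
are uniformly bounded. Thus $T_M^\mu(f_\delta)$ is invertible for large $M$ and $|\delta|\le\varepsilon_0$, with $\varepsilon_0$ independent of $M$.

Let $Q_M(\delta)$ be the upper left $\kappa\times\kappa$ block of $W_MT_M^\mu(f_\delta)^{-1}$. The matrix $T_N((a+g-z)^2)$ is obtained from $T_M(f_\delta)$ by deleting the first $\kappa$ rows and the last $\kappa$ columns. By Jacobi's formula for the minors of an inverse, it is singular if and only if $\det Q_M(\delta)=0$. By \eqref{flip}, the $(p,q)$ entry of $Q_M(\delta)$ is
$$
(G_M^{-1}\mathbf e_q)_{M-1-p}-(G_M^{-1}\mathbf e_p)^{\top}\,W_M(\delta E_M^++\bar\delta E_M^-)\,G_M^{-1}\mathbf e_q+O(|\delta|^2).
$$
The first term tends to $0$ by \eqref{conv}. For fixed $j$ and $l$,
$$
(W_ME_M^+)_{jl}\to\big(v(j)v(l)\big)^{-\mu}\,\widehat{(\chi\psi)}_{-j-l},\qquad(W_ME_M^-)_{jl}\to0 .
$$
Being uniformly bounded, these matrices converge weakly. Together with \eqref{conv}, this gives
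$$
Q_M(\delta)=-\delta H+O(|\delta|^2)+o(1),\qquad M\to\infty,
$$
where the $O$-term is uniform in $M$ and the $o$-term is uniform in $\delta$.

Fix a sufficiently small $\varepsilon>0$. For all large $M$, we have $\|H^{-1}Q_M(\delta)+\delta I\|<\varepsilon$ on the circle $|\delta|=\varepsilon$. So $\det Q_M(\delta)$ has winding number $\kappa\ne0$ along this circle. It is continuous in the disc, and hence vanishes at some point there. Let $g_N$ be the corresponding $g$. Then $\|g_N\|_{C^\alpha}=O(M^{\alpha-2\mu})\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{holder}]
Let $a\in\mathcal X_\alpha$ and $z\in C_S\setminus\Gamma_\alpha$. We can choose $\nu\in(\omega^-(z),\omega^+(z))$ so that $\mu=\nu-\frac12$ satisfies $2|\mu|<\alpha$. By (P1), $a$ and $h_{S,z}$ belong to $\cP_\mu$. The first paragraph of the proof of Theorem \ref{limit} now shows that $z$ is not in the upper limit.

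Let $O\subset\C_+$ be an open disc meeting $\Gamma_\alpha$, and let $n\in\mathbb N$. Consider the set of $a\in\mathcal X_\alpha$ such that $\spec_2(A,\cL_N)$ meets $O$ for some $N\ge n$. It is open, because the zeros of $p_N$ depend continuously on $a$. It is also dense. Indeed, if $O$ meets $\Gamma$, the set contains every piecewise smooth element of $\mathcal X_\alpha$, by Theorem \ref{limit}. Otherwise $O$ contains a point at which one of the inequalities defining $\Gamma_\alpha$ is strict, since the $\omega_j$ are non-constant harmonic functions. Then Lemma \ref{pert} shows that every piecewise smooth element lies in the closure of the set.

Next, let $E\subset\C_+\setminus\Gamma$ be a closed disc. The set of $a$ such that $\spec_2(A,\cL_N)$ misses $E$ for some $N\ge n$ is open, and it is dense by Theorem \ref{limit}. Intersect the sets of both kinds over all $n$ and all discs with rational centres and radii. By Baire's theorem the intersection is a dense $G_\delta$ set, and its elements have the required properties.
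\end{proof}

\section{More on Example I}

A similar picture was observed in \cite[Figure 7]{LS} for a rank two perturbation of $A$ which has isolated eigenvalues. The next result covers that operator, and shows that the limiting circle and the density on it are unchanged.

\begin{theorem}
Let $a\in BV$ be real, and let $K$ be a self-adjoint operator whose matrix in the basis $(e^{ikx})$ has finitely many non-zero entries. Then Theorems \ref{limit} and \ref{density} hold with $A$ replaced by $B=A+K$, under the same hypotheses and with the same $\Gamma$ and $\sigma$.
\end{theorem}

\begin{proof}
Let $P_N$ be the orthogonal projection onto $\cL_N$, and let $p_N^B(z)$ be the determinant of $P_N(B-z)^2$ on $\cL_N$. We have
$$
(B-z)^2=(A-z)^2+F,\qquad F=K(A-z)+(A-z)K+K^2 .
$$
The operator $F$ is a finite sum of rank one operators formed from vectors $\xi$ with $\hat\xi_k=O(1/|k|)$.

Fix $z\in C_S$ and take $\mu$ as in the proof of Theorem \ref{limit}. The shifted weight $\tilde w_N(k)=w_N(k+\lfloor N/2\rfloor)$ tends to $1$ for each $k$, and is bounded above and below for $|k|\le N/4$. The sums of $\tilde w_N^{\pm2\mu}$ over the frequencies of $\cL_N$ are $O(N)$. Hence $\tilde w_N^{\pm\mu}P_N\xi\to\xi$ for every vector $\xi$ as above. It follows that
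$$
G_N=\tilde w_N^\mu P_N(A-z)^2P_N\tilde w_N^{-\mu}\to(A-z)^2
$$
strongly, and that $F_N=\tilde w_N^\mu P_NFP_N\tilde w_N^{-\mu}\to F$ in the trace norm. Since $(G_N)$ is stable, $G_N^{-1}F_N\to(A-z)^{-2}F$ in the trace norm. The operator $I+(A-z)^{-2}F=(A-z)^{-2}(B-z)^2$ is invertible. So $p_N^B(z)/p_N(z)$ has a non-zero limit, and $(G_N+F_N)$ is stable. Replacing $z$ by $z'$ changes $G_N+F_N$ by $O(|z'-z|)$, uniformly in $N$. Thus $z$ is not in the upper limit.

The Cauchy--Schwarz inequality in the $N$th exterior power gives
$$
|p_N^B(z)|\le\det\big(P_N(B-z)^*(B-z)\big|_{\cL_N}\big)\le C\det T_N(|a-z|^2),
$$
locally uniformly in $\C_+$. The second inequality holds because the two matrices are uniformly bounded and uniformly positive definite, and their difference has bounded rank. For the same reason, $p_N^B(t)/p_N(t)$ is bounded above and below for each large real $t$.

The proofs of Theorems \ref{density} and \ref{limit} now apply. When $\Gamma$ is thin, they give the same measure $\sigma$, and show that the lower limit contains $\Gamma\cup\Gamma^*$ and $\spec(A)$, which is the essential spectrum of $B$. The other points of $\spec(B)$ are isolated eigenvalues of finite multiplicity. They belong to the lower limit by \cite[Theorem 1]{Bou}, which applies to any bounded self-adjoint operator when $P_N\to I$ strongly.
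\end{proof}

\section{Concluding remarks}

The non-real points seen in \cite{LS} record the jumps of the symbol. For a function of bounded variation with a thin net, their limit set and limiting density can be computed from the numbers $a_j^\pm$ alone, and the real points of the limit set are exactly the spectrum.

Two matters have been left open. If repeated jumps produce a net with interior points, we have only the inclusion in Theorem \ref{limit}. Several Fisher--Hartwig representations then have the same order of growth on an open set, and we expect the positions $x_j$ to matter. We have also not located individual points along the edges. The results of \cite{DIK2} suggest that, for piecewise smooth $a$, they show a near periodicity in $N$ like that of the spurious eigenvalues in \cite[Section 6]{LS}.

\end{document}
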